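# Empirical Coordination with Channel Feedback on Finite Alphabets: A Proof without Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback is known to simplify coding for memoryless channels. We use it to simplify the proof of Le Treust's characterization of empirical coordination. The setting consists of an i.i.d. source, a memoryless channel with perfect output feedback, finite alphabets, a strictly causal or causal encoder, and a non-causal decoder. Our decoder reads the blocks backward and performs one table lookup per block. The analysis needs one covering estimate and a repetition code of negligible length. It uses no packing lemma, no binning and no rate parameter. A single application of the chain rule gives both converses.

*Index Terms:* empirical coordination, feedback, causal encoding, covering, backward decoding.

## I. Introduction

Feedback leaves the capacity of a memoryless channel unchanged [1], but it gives a more elementary way of reaching that capacity [2]. We show that it also gives a more elementary way of coordinating. In empirical coordination [3], [4], an encoder and a decoder want the joint frequencies of the source symbols, channel symbols and decoder outputs to approach a prescribed distribution. The problem is to decide for which distributions this is possible.

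Without feedback, Cuff and Schieler [5] studied coordination over a point-to-point channel, and Choudhuri, Kim and Mitra [6] solved the related problem of causal state communication. Le Treust [7] characterized the achievable distributions with feedback, for strictly causal and for causal encoders. His proof uses a block-Markov superposition code, with a covering step at the encoder and a packing step over two blocks at the decoder. Zhao, Oechtering and Le Treust [8] keep this architecture for Witsenhausen's problem. Bross and Lapidoth [9] treat the transmission of data and state with feedback under a distortion criterion.

In this article, we prove both theorems of [7] for finite alphabets, with deterministic codes and with the cardinality bound. The encoder drives each block by an auxiliary word. The decoder has a table that maps

$$(\text{next word},\ \text{current channel output})\ \longmapsto\ (\text{current word},\ \text{current decoder output}).$$

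After a block, feedback tells the encoder which column of the table will be read. It chooses as its next word a row whose entry is suitable. Only the last word is sent reliably, by repetition, and the decoder unwinds the chain from there. The main task is therefore to show that a random column contains a suitable entry.

The idea of spending each block on the decoder's uncertainty about the previous one, and decoding in reverse after a termination code, comes from Ahlswede [2] and Ooi and Wornell [10]. Merhav and Weissman [11] extended it to channels with state. Those schemes transmit messages. Our contribution is to apply the idea to coordination in a form where one random table does all the compression and shaping. The table is analyzed by the classical covering computation of rate-distortion theory [12, Sec. 10.5]. The converse keeps the auxiliary variable of [7], and its use of the chain rule and convexity is in the spirit of [3].

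Sec. II gives the model and Sec. III the theorems. Sec. IV compares the proofs, Sec. V gives an example, and Sec. VI concludes. Complete proofs are in Appendices A, B and C.

## II. System model

The alphabets $\mathcal U,\mathcal X,\mathcal Y,\mathcal V$ of the source, channel input, channel output and decoder output are finite, and $N=|\mathcal U\times\mathcal X\times\mathcal Y\times\mathcal V|$. The source has distribution $P(u)$ and the channel has transition probability $T(y|x)$. Logarithms are natural, and $\|\cdot\|$ is the total variation norm, that is, half the $\ell^1$ norm.

**Definition II.1.** A *causal code* of length $n$ consists of deterministic maps
$$X_i=f_i(U^i,Y^{i-1})\quad(1\le i\le n),\qquad V^n=g(Y^n).$$
It is *strictly causal* if no $f_i$ depends on $U_i$. Given $(U^{i-1},Y^{i-1})$, the symbol $U_i$ has law $P$. Given $(U^i,Y^{i-1})$, the symbol $Y_i$ has law $T(\cdot|X_i)$. We write $Q^n$ for the empirical distribution of the $n$ tuples $(U_i,X_i,Y_i,V_i)$.

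**Definition II.2.** A distribution $Q(u,x,y,v)$ is *achievable* by a class of codes if, for every $\varepsilon>0$ and all sufficiently large $n$, some code of length $n$ in the class satisfies
$$\Pr\big(\|Q^n-Q\|\ge\varepsilon\big)\le\varepsilon. \tag{1}$$

In [7] the alphabets are called discrete, and finiteness is implicit in the cardinality bound. It cannot be dropped. Over a noiseless channel with infinitely many inputs, $X_n$ can carry all of $U^{n-1}$. The target $X=Y=0$, $V=U$ is then achievable, contrary to part 3 of the theorems below when $H(U)>0$.

## III. Characterization of achievable distributions

The two statements are those of [7]. As there, nothing is asserted about achievability when the information constraint equals zero.

**Theorem III.1 (Strictly causal encoding with feedback).** *Consider strictly causal codes in the model of Sec. II.*

1. *Every achievable $Q$ satisfies $Q(u,x,y)=P(u)Q(x)T(y|x)$.*
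2. *A distribution of this form is achievable if $I(X;Y)-I(U;V|X,Y)>0$.*
3. *It is not achievable if $I(X;Y)-I(U;V|X,Y)<0$.*

Appendix A deduces this theorem from the arguments for the causal case.

An *extension* of $Q$ is a distribution of $(U,W,X,Y,V)$, with $W$ in some finite set $\mathcal W$, that has marginal $Q$ and factorizes as
$$P(u)\,Q(w)\,Q(x|u,w)\,T(y|x)\,Q(v|u,w,y). \tag{2}$$
Equivalently, its marginal $Q$ has the given source and channel, $U$ is independent of $W$, and $Y-X-(U,W)$ and $V-(U,W,Y)-X$ are Markov chains. We denote an extension by $Q$ as well, and we write $\mathbb Q$ for the set of extensions.

**Theorem III.2 (Causal encoding with feedback).** *Consider causal codes in the model of Sec. II.*

1. *Every achievable $Q$ satisfies $Q(u,x,y)=P(u)Q(x|u)T(y|x)$.*
2. *A distribution of this form is achievable if*
$$\max_{\mathbb Q}\big(I(W;Y)-I(U;V|W,Y)\big)>0. \tag{3}$$
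3. *It is not achievable if this maximum is negative.*

*The maximum is attained with $|\mathcal W|\le N+1$. In particular, it is unchanged by the restriction $|\mathcal W|\le N+2$ of [7].*

Part 2 is proved in Appendix B, and the rest in Appendix C. For $Q$ as in part 1, the set $\mathbb Q$ is nonempty: let $W$ be a random map $\mathcal U\to\mathcal X$, independent of $U$, with $W(u)\sim Q(x|u)$, and put $X=W(U)$.

## IV. Feedback removes the packing step

This section and the next explain the construction. The proofs do not depend on them.

In [7], the constraint (3) provides room for a rate $R$ with
$$I(U,Y;V|W)<R<I(W,V;Y).$$
The left inequality is used for covering and the right one for packing. We read the same constraint as
$$H(W|Y)+I(U;V|W,Y)<H(W). \tag{4}$$

Suppose that, after a block of length $k$, one guesses the pair $(W^k,V^k)$ at random from its conditional law given $Y^k$. The guess of $W^k$ is correct with probability about $e^{-kH(W|Y)}$. If it is, the guess of $V^k$ is coordinated with the source with probability about $e^{-kI(U;V|W,Y)}$. About $e^{kH(W)}$ words are available to drive the next block, and we attach one guess to each of them. By (4), some guess is likely to succeed on both counts.

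The decoder never has to distinguish these words through the noise, except for the last one. It reads each word from the table, so there are no competing codewords to exclude.

| | Proof in [7] | Present proof |
|---|---|---|
| Random code | $W$-codebook and superposed $V$-codebooks | One table per block |
| Estimates | Covering and two-block packing | Covering |
| Decoder | Search with two typicality tests | Lookup |
| Rate conditions | Two inequalities on $R$ | No rate parameter |
| Termination | Uncoordinated last block | Repetition code |
| Converse | Two derivations, one by Csiszár's sum identity | One chain rule |

One could instead concatenate a conditional lossy source code with a channel code. That route still needs a covering lemma, and it also needs a channel coding theorem at rates up to $I(W;Y)$ with prescribed input frequencies. Here the only channel code is repetition.

## V. Example: binary source and channel

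Let $U$ be Bernoulli$(p)$ and let $Y=X\oplus Z$, where the noise $Z$ is Bernoulli$(\delta)$. Take the target in which $X$ is uniform and independent of $U$, and $V=U$. With $W=X$, the constraint (4) becomes
$$H_b(\delta)+H_b(p)<\log 2,$$
where $H_b$ is the binary entropy.

An entry in column $y^k$ of the table is a pair $(y^k\oplus\tilde z^k,\tilde u^k)$, where $\tilde z^k$ and $\tilde u^k$ are simulated noise and source sequences. The encoder looks for a binary word of weight $\lfloor k/2\rfloor$ whose entry reproduces the noise and the source of the block just ended. It sends that word, uncoded, as the next block. The errors this word suffers are described in turn by the following block. In this lossless case, the table acts as the error-cancellation scheme of [10], with the source described alongside the noise.

## VI. Conclusion

On finite alphabets, the characterizations of [7] follow from one covering estimate, a repetition code and the chain rule. Feedback lets the encoder choose its next word as a pointer to a description of the current block, and this removes the packing step for both kinds of encoder.

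## Appendix

Besides the elementary properties of entropy, we use two standard facts.

- *Hoeffding's inequality* [13]. The average of $k$ i.i.d. variables with values in an interval of length $L$ exceeds its mean by $a>0$ or more with probability at most $e^{-2ka^2/L^2}$. The same bound holds for the lower tail.
- *Carathéodory's theorem* [14, Sec. 17]. In an affine space of dimension $N$, the convex hull of a compact set is compact, and each of its points is a convex combination of at most $N+1$ points of the set.

Appendices B and C do not use Appendix A.

### A. Proof of Theorem III.1

For part 2, apply Appendix B to the extension $W=X$. The input in block $b$ is then the word $\mathbf w_b$ itself. This word depends only on earlier blocks, as do the termination inputs, so the code is strictly causal.

For parts 1 and 3, let $Q$ be achievable. The last paragraph of Appendix C gives an extension in which $X$ is a function of $W$ and $I(U;V|W,Y)\le I(W;Y)$. By (2), $U$ is then independent of $(W,X,Y)$, and part 1 follows. Part 3 follows from
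$$I(U;V|X,Y)=I(U;V,X,Y)\le I(U;V,W,Y)=I(U;V|W,Y)\le I(W;Y)\le I(X;Y).$$
The two equalities use this independence. The first inequality holds because $W$ determines $X$, and the last because $W-X-Y$ is a Markov chain. ∎

### B. Achievability proof of Theorem III.2

Fix $\varepsilon>0$ and an extension with $\gamma:=I(W;Y)-I(U;V|W,Y)>0$. Expanding the mutual informations gives
$$\gamma=H(W)+H(V|U,W,Y)-H(W,V|Y)=\mathbb E\log\frac{Q(W,V|Y)}{Q(W)\,Q(V|U,W,Y)}. \tag{5}$$
Bold letters denote sequences of length $k$. Applied to such sequences, $Q$ denotes the i.i.d. law.

**Good blocks.** Call $(\mathbf u,\mathbf w,\mathbf x,\mathbf y,\mathbf v)$ *good* if it has positive probability, the empirical distribution of $(\mathbf u,\mathbf x,\mathbf y,\mathbf v)$ is within $\varepsilon/2$ of the target, and
$$Q(\mathbf w,\mathbf v|\mathbf y)\ \ge\ e^{k\gamma/2}\,Q(\mathbf w)\,Q(\mathbf v|\mathbf u,\mathbf w,\mathbf y). \tag{6}$$
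Otherwise call it *bad*. Apply Hoeffding's inequality to each of the $N$ frequencies with $a=\varepsilon/N$, and to the logarithm in (5), which is bounded on the support of $Q$, with $a=\gamma/2$. This gives $Q(\mathrm{bad})\le(2N+1)e^{-\kappa k}$, where $\kappa>0$ does not depend on $k$.

**The words.** Partition $\mathcal W^k$ according to empirical distribution, and let $S$ be a class of largest probability. There are at most $(k+1)^{|\mathcal W|}$ classes, so $Q(S)\ge(k+1)^{-|\mathcal W|}$. Permuting the $k$ coordinates preserves both $Q$ and goodness. Hence every $\mathbf w\in S$ satisfies
$$|S|\,Q(\mathbf w)=Q(S),\qquad Q(\mathrm{bad}\,|\,\mathbf w)=Q(\mathrm{bad}\,|\,S)\le\frac{Q(\mathrm{bad})}{Q(S)}. \tag{7}$$

**The table.** A *random table* is a map $\varphi:\mathcal W^k\times\mathcal Y^k\to\mathcal W^k\times\mathcal V^k$ with independent entries, where $\varphi(\mathbf s,\mathbf y)$ is drawn from $Q(\mathbf w,\mathbf v|\mathbf y)$. Entries with $Q(\mathbf y)=0$ are arbitrary. A word $\mathbf s\in S$ is a *successor* of $(\mathbf u,\mathbf w,\mathbf x,\mathbf y)$ if
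$$\varphi(\mathbf s,\mathbf y)=(\mathbf w,\mathbf v)\quad\text{for some $\mathbf v$ that makes }(\mathbf u,\mathbf w,\mathbf x,\mathbf y,\mathbf v)\text{ good}. \tag{8}$$

**Lemma (Covering).** *Let $\mathbf w\in S$, let $(\mathbf U,\mathbf X,\mathbf Y)$ have law $Q(\mathbf u,\mathbf x,\mathbf y|\mathbf w)$, and let $\varphi$ be an independent random table. The probability that $(\mathbf U,\mathbf w,\mathbf X,\mathbf Y)$ has no successor is at most*
$$\eta_k:=\frac{Q(\mathrm{bad})}{Q(S)}+e^{-\lambda},\qquad\text{where }\lambda:=e^{k\gamma/2}Q(S).$$

*Proof.* Condition on a value $(\mathbf u,\mathbf x,\mathbf y)$. Let $G$ be the set of $\mathbf v$ that complete a good tuple, and put $\theta=\sum_{\mathbf v\in G}Q(\mathbf v|\mathbf u,\mathbf w,\mathbf y)$. By (6) and (7), each $\mathbf s\in S$ is a successor with probability
$$\sum_{\mathbf v\in G}Q(\mathbf w,\mathbf v|\mathbf y)\ \ge\ e^{k\gamma/2}Q(\mathbf w)\,\theta\ =\ \frac{\lambda\theta}{|S|}.$$
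These $|S|$ events are independent. So the probability that none occurs is at most
$$e^{-\lambda\theta}\le 1-\theta+e^{-\lambda},$$
where we used convexity in $\theta\in[0,1]$. By (2), $1-\theta=Q(\mathrm{bad}\,|\,\mathbf u,\mathbf w,\mathbf x,\mathbf y)$. Its average over $(\mathbf u,\mathbf x,\mathbf y)$ is $Q(\mathrm{bad}\,|\,\mathbf w)$, which is bounded in (7). ∎

By the bounds on $Q(\mathrm{bad})$ and $Q(S)$, the quantity $\eta_k$ tends to zero exponentially in $k$.

**The code.** Since $I(X;Y)\ge I(W;Y)\ge\gamma>0$, there are inputs $x^0,x^1$ and an output $y^*$ with
$$d:=T(y^*|x^1)-T(y^*|x^0)>0.$$
For large $n$, put
$$m=\lceil\log_2|\mathcal W|\rceil,\qquad k=\lfloor n^{1/3}\rfloor,\qquad B=\lfloor n/k\rfloor-mk.$$
The code has $B$ blocks of length $k$, followed by $r=n-Bk$ further symbols, where $mk^2\le r<mk^2+k$. Draw independent random tables $\varphi_1,\dots,\varphi_B$, and fix $\mathbf w_1\in S$.

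- *Encoding.* At position $j$ of block $b$, the encoder observes $u_{b,j}$ and sends a symbol drawn from $Q(x|u_{b,j},w_{b,j})$. After the block it knows $(\mathbf u_b,\mathbf w_b,\mathbf x_b,\mathbf y_b)$, by feedback. It takes $\mathbf w_{b+1}$ to be the first successor of this tuple for $\varphi_b$, in a fixed order on $S$. If there is none, it takes $\mathbf w_{b+1}=\mathbf w_1$.
- *Termination.* The encoder writes $\mathbf w_{B+1}$ as $mk$ bits and sends each bit $k$ times, using $x^0$ and $x^1$. It sends $x^0$ in any remaining positions. The decoder reads a bit as 1 when the frequency of $y^*$ in its $k$ positions exceeds $T(y^*|x^0)+d/2$. This gives an estimate $\hat{\mathbf w}_{B+1}\in\mathcal W^k$, taken to be $\mathbf w_1$ if the bits represent no word.
- *Decoding.* For $b=B,\dots,1$, the decoder sets
$$(\hat{\mathbf w}_b,\mathbf v_b)=\varphi_b(\hat{\mathbf w}_{b+1},\mathbf y_b). \tag{9}$$
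It outputs $\mathbf v_1,\dots,\mathbf v_B$, followed by $r$ fixed symbols.

**Error probability.** Condition on the blocks before block $b$ and on $\varphi_1,\dots,\varphi_{b-1}$. This fixes $\mathbf w_b\in S$. Block $b$ then has law $Q(\mathbf u,\mathbf x,\mathbf y|\mathbf w_b)$ by (2), and it is independent of $\varphi_b$, which has not yet been used. So the lemma applies to every block. By Hoeffding's inequality, each termination bit is misread with probability at most $e^{-kd^2/2}$. Thus every block has a successor and $\hat{\mathbf w}_{B+1}=\mathbf w_{B+1}$, except on an event of probability at most
$$B\eta_k+mk\,e^{-kd^2/2}. \tag{10}$$
Since $B\le n<(k+1)^3$, this bound tends to zero as $n\to\infty$.

Outside that event, (8) and (9) show by downward induction on $b$ that $\hat{\mathbf w}_b=\mathbf w_b$ and that $(\mathbf u_b,\mathbf w_b,\mathbf x_b,\mathbf y_b,\mathbf v_b)$ is good. Averaging over the blocks gives
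$$\|Q^n-Q\|\le\frac\varepsilon2+\frac rn\le\frac\varepsilon2+\frac{m+1}{k}<\varepsilon$$
for all large $n$.

Finally, realize the encoder's draws by independent uniform variables, chosen in advance together with the tables. The bound (10) holds on average over these choices, so it holds for some fixed choice. That choice is a deterministic causal code, and it satisfies (1) when $n$ is large. ∎

### C. Converse proof of Theorem III.2

**Extensions as mixtures.** Let $K$ be the set of distributions of the form
$$q(u,x,y,v)=P(u)\,q(x|u)\,T(y|x)\,q(v|u,y).$$
It is compact, being a continuous image of the set of pairs of kernels $q(x|u)$, $q(v|u,y)$. On $K$, define the continuous function
$$F(q)=I_q(U,Y;V,Y)=H_q(Y)+I_q(U;V|Y).$$
By (2), an extension of $Q$ amounts to a finite mixture $Q=\sum_wQ(w)\,q_w$ with all $q_w\in K$, and
$$I(W;Y)-I(U;V|W,Y)=H_Q(Y)-\sum_wQ(w)F(q_w). \tag{11}$$

Let $\Gamma$ be the convex hull of $\{(q,F(q)):q\in K\}$. The values of (11) over $\mathbb Q$ are exactly the numbers $H_Q(Y)-t$ with $(Q,t)\in\Gamma$. The set $\Gamma$ lies in an affine space of dimension $N$. By Carathéodory's theorem it is compact, and the maximum in (3) is attained with $|\mathcal W|\le N+1$.

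**The information inequality.** Take any causal code and put $W_i=(U^{i-1},Y^{i-1})$. Given a value of $W_i$, the symbol $U_i$ has law $P$, the input $X_i$ is a function of $U_i$, and $Y_i$ is drawn from $T(\cdot|X_i)$. Since $U_i$ determines $X_i$, the law of $V_i$ given $(U_i,X_i,Y_i)$ depends only on $(U_i,Y_i)$. Hence the conditional law of $(U_i,X_i,Y_i,V_i)$ belongs to $K$. Averaging over $W_i$ and over $i$ gives $(\bar Q,\bar t)\in\Gamma$, where
$$\bar Q=\mathbb E\,Q^n,\qquad \bar t=\frac1n\sum_{i=1}^nI(U_i,Y_i;V_i,Y_i\,|\,W_i).$$
Moreover,
$$n\bar t\ \le\ \sum_{i=1}^nI(U_i,Y_i;Y^n\,|\,U^{i-1},Y^{i-1})\ =\ H(Y^n)\ \le\ nH_{\bar Q}(Y). \tag{12}$$

- The first inequality holds because $(V_i,Y_i)$ is a function of $Y^n$.
- The equality is the chain rule for $I(U^n,Y^n;Y^n)=H(Y^n)$.
- The last inequality uses the subadditivity and concavity of entropy.

**Passage to the limit.** Let $Q$ be achievable. A code satisfying (1) has $\|\bar Q-Q\|\le\mathbb E\|Q^n-Q\|\le2\varepsilon$. Let $\varepsilon\to0$. By (12), the compactness of $\Gamma$ and the continuity of entropy, there is a point $(Q,t)\in\Gamma$ with $t\le H_Q(Y)$. So $Q$ has an extension for which (11) is nonnegative, which proves part 3. Summing (2) over $v$ and $w$ proves part 1.

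If the codes are strictly causal, then $X_i$ is constant given $W_i$. The same argument applies with $K$ replaced by its compact subset of distributions under which $X$ is almost surely constant. It yields an extension for which (11) is nonnegative and $X$ is a function of $W$, as required in Appendix A. ∎
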